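# TreeProbe: Exact Paired-Sign Probes on Every Graph via Random Tree-Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Paired-Sign Probe* of Zheng and Zhang is a random vector in $\{0,\pm1\}^n$ whose second moment is exactly the centering matrix. Its entries can be read as the increments of an integer height function on a cycle, and the centered heights have the Laplacian pseudoinverse as their covariance. We ask which other graphs carry such a probe, and we prove that every connected graph does. The construction is a random partition of the nodes whose quotient is a tree and whose expected tree distances equal the effective resistances. One sample costs a uniform spanning tree and $O(m\log n)$ further time. A continuous variant allows arbitrary edge resistances and has relative variance at most one for every pair of nodes. Consequently, every resistance metric is within $1\pm\varepsilon$ of an average of $O(\varepsilon^{-2}\log n)$ tree metrics, and it embeds into $\ell_1$ with distortion $1+\varepsilon$ in $O_\varepsilon(\log^2 n)$ dimensions.

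## 1 INTRODUCTION

Several basic distances on networks, including the resistance and biharmonic distances, are quadratic forms built from the Laplacian pseudoinverse $L^\dagger$. A standard way to estimate such a form is to draw a *probe*, a random vector with a prescribed second moment [16].

For their biharmonic distance estimator, Zheng and Zhang [18] introduced the Paired-Sign Probe. Its entries lie in $\{0,\pm1\}$ and sum to zero, and its second moment is exactly the projection onto the zero-sum vectors. The construction uses a random matching and a parity rule, both of which appear to depend on the symmetry among the coordinates.

A vector sums to zero precisely when it lists the increments of a function around a cycle. The probe is therefore a random integer function $f$ on the cycle that changes by at most one along each edge. Its second-moment identity says that $\mathbb E(f_s-f_t)^2$ is the effective resistance between $s$ and $t$, as it is for the Gaussian free field. This suggests a question that, to our knowledge, has not been asked: *does every graph carry such a function?*

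Kirchhoff's formula writes the required second moment as a weighted sum over cuts, but the total weight can be of order $n$. We therefore look for a sample containing many cuts at once, with no two sharing an edge and each appearing with exactly the right probability. We obtain the following results.

- We construct a random tree-partition in which every cut appears with its Kirchhoff weight (Theorem 3.5). Random signs on the tree edges give an exact $\{0,\pm1\}$ probe on every connected graph, at the best possible universal scale (Theorem 3.6). On the cycle we recover the Paired-Sign Probe, including its parity rule.

- We give an algorithm, `TreeProbe`, that converts one uniform spanning tree into one sample in $O(m\log n)$ time (Theorem 3.9).

- For arbitrary edge resistances, we obtain a random tree metric $D$ with $\mathbb E D=R$ and $\mathbb E D^p\le p!\,R^p$ for every pair, where $R$ is the resistance distance (Theorem 3.10). This gives $\ell_1$ embeddings of resistance metrics in polylogarithmic dimension. General $\ell_1$ metrics can require polynomial dimension [6].

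## 2 PRELIMINARIES

### 2.1 Notations

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges. Parallel edges are allowed and loops are not. Fix a reference direction on each edge, and set $(Bf)_e=f_v-f_u$ for $e=(u,v)$. Then $L=B^\top B$ is the Laplacian, and $\Pi=BL^\dagger B^\top$ is the orthogonal projection onto the cut space $\operatorname{im}B$. Write $H=I-\frac1n\mathbf 1\mathbf 1^\top$ and $b_{st}=\mathbf 1_s-\mathbf 1_t$. The resistance distance and squared biharmonic distance are
$$R(s,t)=b_{st}^\top L^\dagger b_{st},\qquad \beta(s,t)=\|L^\dagger b_{st}\|^2 .$$

For $S\subseteq V$, let $\bar S=V\setminus S$, and let $N(S)$ be the set of nodes with a neighbor in $S$. Let $e(S)$ count the edges inside $S$, and let $e(S,S')$ count those between disjoint sets $S,S'$. For a vector $y$, put $y(S)=\sum_{v\in S}y_v$. We call $S$ connected if $G[S]$ is connected. The number of spanning trees of $G[S]$ is $\tau(S)$, and $\tau=\tau(V)$.

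### 2.2 Problem Definition

**Definition 2.1** (Paired-Sign Probe [18]). Set $r$ uniformly chosen coordinates of $z\in\mathbb R^n$ to zero. Here $r=1$ for odd $n$, and $r$ is uniform in $\{0,2\}$ for even $n$. Match the remaining coordinates uniformly at random. Independently give each pair the values $(1,-1)$ or $(-1,1)$ with equal probability.

This vector satisfies $\mathbb E[zz^\top]=H$. For a consistently directed $n$-cycle, $\Pi=H$. The probe thus solves the following problem on cycles.

**Problem 1** (Exact ternary probe). Given $G$, find a random $f\in\mathbb Z^V$ such that $z=Bf$ satisfies
$$z\in\{0,\pm1\}^E,\qquad \mathbb Ez=0,\qquad \mathbb E[zz^\top]=\Pi .$$

### 2.3 Existing Constructions

*Projected signs.* For independent uniform signs $\sigma$, the vector $\Pi\sigma$ has second moment $\Pi$. This is the probe behind the resistance sketches of Spielman and Srivastava [16]. Its entries are generally not integers.

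*Sections of the cube.* Ball and Prodromou [3] proved that for every subspace $U\subseteq\mathbb R^m$, some distribution on $U\cap[-1,1]^m$ has a second moment dominating the projection onto $U$. For the cut space, the vertices of this polytope are ternary. Passing to vertices gives $\mathbb E[zz^\top]\succeq\Pi$, but no matching upper bound. On $k$ parallel edges it gives $k\Pi$.

*One cut at a time.* Define $\mu(S)=\tau(S)\tau(\bar S)/\tau$. Kirchhoff's two-forest formula (see [13, Eq. (4.1)]) states that
$$R(s,t)=\sum_{S:\ s\in S,\ t\notin S}\mu(S). \tag{1}$$
Choosing one cut with probability proportional to $\mu$ and giving it a random sign yields second moment $\Pi/M$, where $M$ is the total weight of all cuts. Richman, Shokrieh and Wu [13] show that $M\ge(n-1)^2/(4m)$, so this loses a factor $\Omega(n)$ on sparse graphs. Including the cuts independently restores $\Pi$, but the cuts then overlap.

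*Break divisors.* Our main tool comes from tropical geometry [1, 11]. For an integer vector $y$, define
$$\chi_y(S)=y(S)+|S|-e(S).$$
Counting edges gives
$$\chi_y(S)+\chi_y(S')=\chi_y(S\cup S')+\chi_y(S\cap S')+e(S\setminus S',S'\setminus S). \tag{2}$$
For a connected set $K$, let $\mathcal B(K)$ consist of all $y\in\mathbb Z^K$ such that $\chi_y(K)=1$ and $\chi_y(S)\ge1$ for every nonempty $S\subseteq K$. These are the *break divisors* of $G[K]$.

**Lemma 2.2** ([1, Theorems 1.3 and 4.8, Lemma 3.3, Proposition 4.11]). *For every connected $K$, $|\mathcal B(K)|=\tau(K)$.*

## 3 THE TREEPROBE ALGORITHM

We use a uniform break divisor to peel the graph into parts, starting from a root. The probability of each resulting partition turns out to be a product of local weights that does not involve the root. This product factors across every cut of the partition, which produces the weights in (1). We then add signs and give a fast implementation.

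### 3.1 New Formula for Resistance Distance

**Definition 3.1.** A *tree-partition* [15] of a connected graph is a partition $\mathcal P$ of its nodes whose quotient is a tree. Two distinct parts are adjacent in the quotient if an edge joins them. We write $d_{\mathcal P}(s,t)$ for the tree distance between the parts containing $s$ and $t$. Deleting a tree edge divides the nodes into two sets, called a *split* of $\mathcal P$.

Let $y\in\mathcal B(K)$. Call $S\subseteq K$ *tight* if $\chi_y(S)=1$. We use three consequences of the definition.

- A tight set is connected, since $\chi_y$ adds over components.
- If two tight sets intersect or are joined by an edge, their union is tight, by (2).
- If $S$ is tight, then $y|_S\in\mathcal B(S)$.

**Definition 3.2** (Peeling). Let $y\in\mathcal B(K)$ and $\emptyset\ne A\subseteq K$. Let $K_1,\dots,K_r$ be the maximal tight subsets of $K\setminus A$. The *core* of $A$ is $X=K\setminus\bigcup_iK_i$. The procedure $\mathrm{Peel}(K,A)$ outputs $X$ as a part. It then calls $\mathrm{Peel}(K_i,K_i\cap N(X))$ with the divisor $y|_{K_i}$, for each $i$.

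By the facts above, the $K_i$ are exactly the components of $G[K\setminus X]$. All neighbors of $X$ in $K_i$ enter the first part of the next call. Hence the output is a tree-partition of $G[K]$ with $A$ inside one part.

To count outputs, let $\mathcal A$ be a list of nonempty subsets of $X$, with repetitions allowed. For $x\in\mathbb Z^X$ and $Y\subseteq X$, put
$$F_x(Y)=\chi_x(Y)+\#\{A'\in\mathcal A: A'\cap Y\ne\emptyset\}.$$
Define
$$w(X;\mathcal A)=\#\{x\in\mathbb Z^X:\ F_x(X)=2,\ \ F_x(Y)\ge2\text{ for all }\emptyset\ne Y\subseteq X\}. \tag{3}$$
Appending a singleton $\{\rho\}$ to $\mathcal A$ does not change $w$, because its effect is undone by decreasing $x_\rho$ by one.

**Lemma 3.3.** *Let $K$ be connected and $\emptyset\ne A\subseteq X\subseteq K$. Let $K_1,\dots,K_r$ be the components of $G[K\setminus X]$, and put $A_i=X\cap N(K_i)$. Fix one divisor in each $\mathcal B(K_i)$. Exactly $w(X;A,A_1,\dots,A_r)$ members of $\mathcal B(K)$ extend these divisors and make $X$ the core of $A$.*

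*Proof.* Let $y\in\mathbb Z^K$ be any extension, and put $x_v=y_v-e(\{v\},K\setminus X)$ for $v\in X$. For $Y\subseteq X$ and $J_i\subseteq K_i$,
$$\chi_y\Big(Y\cup\bigcup_iJ_i\Big)=\chi_y(Y)+\sum_i\big(\chi_y(J_i)-e(J_i,Y)\big).$$
If $Y$ is empty and some $J_i$ is not, this is at least one.

Now fix $Y\ne\emptyset$ and minimize over the $J_i$. If $Y$ misses $A_i$, the $i$-th summand has minimum zero, attained at $J_i=\emptyset$. Otherwise it has minimum $1-e(K_i,Y)\le0$, attained at $J_i=K_i$. The overall minimum is therefore
$$M(Y)=\chi_x(Y)+\#\{i:A_i\cap Y\ne\emptyset\},$$
and $M(X)=\chi_y(K)$. Thus $y\in\mathcal B(K)$ if and only if $M(X)=1$ and $M(Y)\ge1$ for all nonempty $Y$.

The $K_i$ are tight and avoid $A$. So the core is $X$ if and only if no tight set avoiding $A$ meets $X$. Equivalently, $M(Y)\ge2$ for every nonempty $Y$ that misses $A$. For the list $(A,A_1,\dots,A_r)$ we have $F_x(Y)=M(Y)+\mathbf 1[A\cap Y\ne\emptyset]$, so these conditions together are exactly those in (3). ∎

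The set $A$ comes from the parent call and the sets $A_i$ come from the children, yet they enter the count symmetrically. This is what removes the dependence on the root.

For a tree-partition $\mathcal P$, give each part $X$ the list $\mathcal A_X$ of its *contact sets* $X\cap N(X')$, one for each adjacent part $X'$. Set
$$W(\mathcal P)=\prod_{X\in\mathcal P}w(X;\mathcal A_X).$$
If a nonempty set $A$ lies inside one part, define $W_A(\mathcal P)$ in the same way after appending $A$ to that part's list.

**Lemma 3.4.** *Let $K$ be connected, and let $\mathcal P$ be a tree-partition of $G[K]$ with $A\neq\emptyset$ inside one part. Then $\mathrm{Peel}(K,A)$ outputs $\mathcal P$ for exactly $W_A(\mathcal P)$ divisors. Consequently, summing over all such $\mathcal P$,*
$$\sum_{\mathcal P}W_A(\mathcal P)=\tau(K). \tag{4}$$

*Proof.* Root $\mathcal P$ at the part $X$ containing $A$. A *branch* is the union of a non-root part and its descendants.

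First suppose that some branch is disconnected. Peeling never outputs $\mathcal P$, because its branches are tight. Choose a minimal disconnected branch, with top part $X'$. Its child branches are connected and adjacent to $X'$. Hence $X'$ splits into nonempty sets $Y,Y'$ with no edge between them, such that no contact set toward a child meets both. Only the contact set toward the parent can meet both. For every $x$, therefore,
$$F_x(Y)+F_x(Y')\le F_x(X')+1.$$
The conditions in (3) would give $4\le3$. Thus $W_A(\mathcal P)=0$.

Otherwise, the branches directly below $X$ are the components $K_i$ of $G[K\setminus X]$. By Lemma 3.3 and induction on $|K|$, the number of divisors producing $\mathcal P$ is
$$w(X;A,A_1,\dots,A_r)\prod_iW_{K_i\cap N(X)}(\mathcal P|_{K_i})=W_A(\mathcal P).$$
Equation (4) follows from Lemma 2.2. ∎

**Theorem 3.5** (New Formula). *Fix $\rho\in V$, draw $y$ uniformly from $\mathcal B(V)$, and let $\mathcal P$ be the output of $\mathrm{Peel}(V,\{\rho\})$. The law of $\mathcal P$ does not depend on $\rho$. For every $\emptyset\ne S\subsetneq V$,*
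$$\Pr\big(\{S,\bar S\}\text{ is a split of }\mathcal P\big)=\frac{\tau(S)\tau(\bar S)}{\tau}.$$
*In particular, $R(s,t)=\mathbb E\,d_{\mathcal P}(s,t)$ for all $s,t\in V$.*

*Proof.* By Lemma 3.4, a tree-partition has probability $W_{\{\rho\}}(\mathcal P)/\tau=W(\mathcal P)/\tau$. This is independent of $\rho$.

If $S$ is disconnected, choose $\rho\in\bar S$. The split would make $S$ a branch, so its probability is zero, as claimed. The same argument applies to $\bar S$.

Suppose both sides are connected. Put $A=S\cap N(\bar S)$ and $A'=\bar S\cap N(S)$. A tree-partition with this split is exactly a pair $(\mathcal P_1,\mathcal P_2)$ of tree-partitions of $G[S]$ and $G[\bar S]$ in which each of $A,A'$ lies inside one part. Its weight is $W_A(\mathcal P_1)W_{A'}(\mathcal P_2)$. Applying (4) on each side gives total weight $\tau(S)\tau(\bar S)$.

Finally, $d_{\mathcal P}(s,t)$ counts the splits separating $s$ from $t$. Its expectation is $R(s,t)$ by (1). ∎

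### 3.2 Tree-Based Probe and Estimator

Give the tree edges of $\mathcal P$ independent uniform signs. Let $f_v$ be the sum of the signs on the path from the part of $\rho$ to the part of $v$.

**Theorem 3.6.** *On every connected graph, $f$ solves Problem 1 and satisfies $\mathbb E[Hff^\top H]=L^\dagger$. If $G$ has a bridge or is an odd cycle, no random ternary vector in $\operatorname{im}B$ has second moment $c\,\Pi$ with $c>1$.*

*Proof.* The ends of an edge lie in equal or adjacent parts, so $z=Bf$ is ternary. It has mean zero by symmetry.

Given $\mathcal P$, the difference $f_s-f_t$ is a sum of $d_{\mathcal P}(s,t)$ independent signs. Hence $\mathbb E(f_s-f_t)^2=R(s,t)$. The symmetric matrices $\mathbb E[Hff^\top H]$ and $L^\dagger$ both annihilate $\mathbf 1$, and their quadratic forms agree on every $b_{st}$. They are equal by polarization. Since $BH=B$, we get $\mathbb E[zz^\top]=\Pi$.

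A bridge has $\Pi_{ee}=1$, which forces $c\le1$. On an odd cycle, a ternary zero-sum vector has at most $n-1=\operatorname{tr}\Pi$ nonzero entries, which again forces $c\le 1$. ∎

The same partition gives an unbiased estimator of the biharmonic distance. Define
$$g_v=\tfrac12\big(d_{\mathcal P}(s,t)+d_{\mathcal P}(t,v)-d_{\mathcal P}(s,v)\big).$$
By Theorem 3.5, $\mathbb Eg_v=b_{vt}^\top L^\dagger b_{st}$, so $\mathbb E[Hg]=L^\dagger b_{st}$. For an independent copy $g'$, it follows that $\beta(s,t)=\mathbb E[g^\top Hg']$.

### 3.3 Algorithm Description

Algorithm 1 performs all the peeling in one shortest-path computation. Number the edges $1,\dots,m$. For a spanning tree $T$ and an edge $e\notin T$, let $C_e$ be the cycle in $T+e$.

> **Algorithm 1: `TreeProbe`$(G,\rho)$**
>
> 1. Draw a uniform spanning tree $T$.
> 2. For each $e\notin T$, direct $C_e$ to agree with the reference direction of its highest-numbered edge. Let $h(e)$ be the head of $e$ in this direction.
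> 3. Form a digraph with unit arcs in both directions along every edge. For each $e\notin T$, add zero-length arcs from all nodes of $C_e$ to $h(e)$.
> 4. Compute the distance $\lambda(v)$ from $\rho$ to every node $v$.
> 5. For each $j\ge0$ and each component of $G[\{v:\lambda(v)\ge j\}]$, make one part from its nodes with $\lambda(v)=j$.
> 6. Draw signs on the quotient tree. Return the partition and the function $f$.

Step 2 is the known edge-ordering bijection [1, 17]. We include a proof in Appendix A.1.

**Lemma 3.7.** *The map $T\mapsto y_T=\sum_{e\notin T}\mathbf 1_{h(e)}$ is a bijection from spanning trees to $\mathcal B(V)$. A nonempty set $S$ is tight for $y_T$ if and only if $T[S]$ is connected and $h(e)\in S$ implies $V(C_e)\subseteq S$.*

**Lemma 3.8.** *Step 5 produces the output $\mathcal P$ of $\mathrm{Peel}(V,\{\rho\})$ for $y_T$. Moreover,*
$$d_{\mathcal P}(s,t)=\lambda(s)+\lambda(t)-2\max_{P}\min_{v\in P}\lambda(v), \tag{5}$$
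*where $P$ ranges over the $s$–$t$ paths in $G$.*

*Proof.* By Lemma 3.7, no zero-length arc enters a tight set. Conversely, suppose no such arc enters $U$. Every component of $T[U]$ is then tight, since each $V(C_e)$ spans a path in $T$. It follows that the core of a set $A$ consists of the nodes reachable from $A$ along zero-length arcs.

Let $V_j$ be the union of the parts of depth at most $j$. The components of $G-V_j$ are the sets $K$ of the calls at depth $j+1$, and each such call has $A=K\cap N(V_j)$. A tight set avoiding $V_j$ is connected, so it lies in one of these components. Hence $V_{j+1}$ is the core of $V_j\cup N(V_j)$, while $V_0$ is the core of $\{\rho\}$.

The sets $\{v:\lambda(v)\le j\}$ satisfy the same recursion. Thus $\lambda$ is the depth function, and Step 5 recovers the parts. The maximum in (5) is the largest $j$ for which $s,t$ lie in one component of $G[\{\lambda\ge j\}]$. This is the depth of their lowest common ancestor. ∎

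**Theorem 3.9.** *`TreeProbe` samples the partition of Theorem 3.5 and the probe of Theorem 3.6 using one uniform spanning tree and $O(m\log n)$ further time.*

*Proof.* Correctness follows from Lemmas 3.7 and 3.8.

For the running time, root $T$ and create an auxiliary node for every upward path with $2^i$ nodes, $i\ge1$. It receives zero-length arcs from its two halves. There are $O(n\log n)$ such nodes. Each $V(C_e)$ is a union of $O(\log n)$ of these paths and single nodes, and we join each of them to $h(e)$ by a zero-length arc. This preserves all distances between original nodes. The same doubling tables find the highest-numbered edge of $C_e$ in $O(\log n)$ time.

Step 4 is now a breadth-first search with lengths $0$ and $1$ on $O(m\log n)$ arcs. Step 5 uses union–find, inserting nodes in decreasing order of $\lambda$. ∎

With Schild's spanning tree sampler [14], the total expected time is $m^{1+o(1)}$.

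We now allow arbitrary resistances $\ell_e>0$, which also serve as edge lengths. The *continuous variant* makes the following changes.

1. Draw $T$ with probability proportional to $\prod_{e\notin T}\ell_e$.
2. Insert $h(e)$ as a new node at an independent uniform point of each edge $e\notin T$. Call the subdivided graph $G^+$.
3. Run Steps 3 and 4 on $G^+$, using edge lengths in place of unit lengths. Define $D(s,t)$ by the right side of (5), with paths in $G^+$.

With Dijkstra's algorithm in Step 4, the work after sampling $T$ is $O(m\log^2m)$ arithmetic operations. The next theorem is proved in Appendix A.2. In a tree metric, we allow distinct nodes to be at distance zero.

**Theorem 3.10.** *The function $D$ is a tree metric on $V$. For all $s,t\in V$ and all integers $p\ge1$,*
$$\mathbb ED(s,t)=R(s,t),\qquad \mathbb ED(s,t)^p\le p!\,R(s,t)^p,$$
*where $R$ is computed with resistances $\ell_e$. In particular, $\operatorname{Var}D(s,t)\le R(s,t)^2$.*

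**Corollary 3.11.** *Let $0<\varepsilon\le\frac12$ and $0<\delta<1$. With probability at least $1-\delta$, the average of $k=\lceil4\varepsilon^{-2}\ln(n^2/\delta)\rceil$ independent copies of $D$ is within a factor $1\pm\varepsilon$ of $R$ on all pairs. Every $n$-node resistance metric embeds into $\ell_1$ with distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-6}\log(1/\varepsilon)\log^2n)$.*

*Proof.* Fix $s\ne t$ and let $\xi=D(s,t)/R(s,t)$. For $0\le\theta<1$, Theorem 3.10 gives
$$\mathbb Ee^{\theta\xi}\le\frac1{1-\theta},\qquad \mathbb Ee^{-\theta\xi}\le1-\theta+\theta^2.$$
Apply Chernoff's method with $\theta=\varepsilon/(1+\varepsilon)$ and $\theta=\varepsilon/2$, respectively. Each tail of the average has probability at most $e^{-k\varepsilon^2/4}$. A union bound proves the first claim.

Each sampled metric is realized on a tree with at most $2n$ nodes. By [10, Theorem 1.1], it embeds into $\ell_1$ with distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-4}\log(1/\varepsilon)\log n)$. Concatenate these embeddings, divide by $k$, and rescale $\varepsilon$ by a constant. ∎

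## 4 Examples

We report no timing experiments. The following cases can be checked by hand.

### 4.1 Cycles

Let $V=\mathbb Z_n$ and $\rho=0$. The break divisors are the vectors $\mathbf 1_c$, and the proper tight sets are the arcs avoiding $c$. Peeling produces the parts $\{v,c-v\}$.

Give the edge $(i,i+1)$ the label $i$. Edges $i$ and $c-1-i$ receive opposite signs, and edge $i$ receives zero when $2i\equiv c-1\pmod n$. For odd $n$, this congruence has one solution. For even $n$, it has zero or two, each for half of the values of $c$. After a uniform relabeling of the coordinates, this is exactly Definition 2.1. The second-moment identity holds even without the relabeling.

### 4.2 A Graph with Unequal Cut Weights

Take $K_4$ on $\{a,b,c,d\}$, delete the edge $cd$, and let $\rho=c$. There are $\tau=8$ break divisors.

| Divisor | Parts, in path order |
|---|---|
| $\mathbf 1_a+\mathbf 1_c$ or $\mathbf 1_b+\mathbf 1_c$ | $\{c\},\{a,b\},\{d\}$ |
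| $\mathbf 1_c+\mathbf 1_d$ | $\{c\},\{a,b,d\}$ |
| $\mathbf 1_a+\mathbf 1_b$ | $\{a,b,c\},\{d\}$ |
| $2\cdot\mathbf 1_a$ | $\{a,c\},\{b,d\}$ |
| $2\cdot\mathbf 1_b$ | $\{b,c\},\{a,d\}$ |
| $\mathbf 1_a+\mathbf 1_d$ | $\{a,c,d\},\{b\}$ |
| $\mathbf 1_b+\mathbf 1_d$ | $\{b,c,d\},\{a\}$ |

Averaging the tree distances gives the correct values $R(a,b)=\frac12$, $R(a,c)=\frac58$ and $R(c,d)=1$.

### 4.3 Parallel Edges

On $k\ge2$ parallel unit edges, $D(s,t)$ is the minimum of $k-1$ independent uniform variables. Its mean is $1/k$, and $\mathbb E(kD)^p\to p!$. The constant in Theorem 3.10 is therefore sharp for this construction.

The classical spanning-tree estimator, used for example in [2], measures the signed overlap of the tree path with a fixed path. Its relative variance here is $k-1$, whereas ours is below one.

## 5 Related Work

Break divisors originate with Mikhalkin and Zharkov [11]. An, Baker, Kuperberg and Shokrieh [1] developed their combinatorics, including the function $\chi$, identity (2), and a decomposition into parallelotopes indexed by spanning trees. Our tiling in Appendix A.2 is of the same kind. Maps from metric graphs to trees are also studied in gonality theory [7]. The new steps here are the product law in Lemma 3.4 and the probabilistic statements derived from it.

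Random integer height functions on general graphs were studied by Benjamini, Häggström and Mossel [4]. Certain planar height models converge to the Gaussian free field, and their analysis uses a tree of signed level lines [8]. Our probe has a similar form. It matches only the covariance of the field, but does so exactly and on every finite graph.

Formula (1) already shows that resistance metrics lie in $\ell_1$. General dimension reduction then gives $O(n/\varepsilon^2)$ coordinates [12], which is the best earlier bound we know at distortion $1+\varepsilon$. The logarithmic-dimensional embedding in [16] represents $\sqrt R$ in $\ell_2$. Probabilistic tree embeddings of general metrics [9] never contract a distance, but have logarithmic expected stretch. Our trees can contract distances and are exact in expectation.

## 6 Conclusion

The Paired-Sign Probe is the cycle case of a construction that works on every connected graph. A single random spanning tree determines a family of edge-disjoint cuts with exactly Kirchhoff's marginals. This yields exact ternary probes and, in the continuous variant, concentrated tree estimates of resistance.

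`TreeProbe` reads the whole graph, and we claim no improvement in the time for local biharmonic queries. The moment bound is proved only for the continuous variant. Duality gives exact ternary probes for cycle spaces of planar graphs, and we leave the cycle spaces of general graphs open.

## A PROOFS

### A.1 Proof of Lemma 3.7

Counting tree and non-tree edges separately gives
$$\chi_{y_T}(S)=\#\{\text{components of }T[S]\}+\#\{e\notin T:\ h(e)\in S,\ \text{the other end of }e\text{ is outside }S\}.$$
This shows that $y_T\in\mathcal B(V)$ and proves the description of the tight sets. By Lemma 2.2, it remains to prove injectivity.

Define a flow $x_T\in[-1,1]^E$, signed relative to the reference directions. An edge $e\notin T$ carries one unit toward $h(e)$. An edge $e\in T$ carries $1-n_e/n$ units away from $\rho$, where $n_e$ is the number of nodes below it. The net inflow at a node $v\ne\rho$ is
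$$2\big((y_T)_v+1\big)-\deg(v)-1/n,$$
which depends only on $y_T$.

If $y_T=y_{T'}$, then $x_T-x_{T'}$ is a circulation. Let $\vec C_e$ be the signed indicator of the fundamental cycle of $T$, directed as in Step 2. Comparing non-tree coordinates gives
$$x_T-x_{T'}=\sum_{e\notin T}a_e\vec C_e,\qquad a_e=1-(x_T)_e(x_{T'})_e\ge0.$$
The linear form $\kappa(x)=\sum_{e=1}^m2^ex_e$ is positive on every $\vec C_e$. Hence $\kappa(x_T)\ge\kappa(x_{T'})$, with equality only if the flows coincide. Exchanging the trees shows that they do coincide. Finally, $T=\{e:|(x_T)_e|<1\}=T'$. ∎

### A.2 Proof of Theorem 3.10

We obtain the mean by subdivision. We then express $D(s,t)$ as a concave function of a uniform point in a convex body.

**Step S1: Subdivision.** Form $G_q$ by replacing each edge $e$ with a path of $\lceil q\ell_e\rceil$ unit edges, and run Algorithm 1 on $G_q$. A spanning tree of $G_q$ is specified by a spanning tree $T$ of $G$ and one omitted segment on each $e\notin T$. The head $h(e)$ is an end of that segment. As $q\to\infty$, the joint law of $T$ and the rescaled head positions converges to that of the continuous variant.

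Suppress all subdivision nodes other than the heads, adding the lengths of merged edges. A suppressed node receives no zero-length arc, so it is reached through an end of its merged edge. Every fundamental cycle through it contains both of these ends. Suppression therefore changes neither the remaining values of $\lambda$ nor the max–min in (5).

For fixed $T$, the right side of (5) is continuous and homogeneous of degree one in the edge lengths. Hence $d_{\mathcal P}/q$, restricted to $V$, converges in law to $D$. These variables are uniformly bounded, and $R_{G_q}/q\to R$. Theorem 3.5 now shows that $\mathbb ED=R$ and that the law of $D$ is independent of $\rho$. Tree metrics are characterized by the four-point condition, which is closed under limits, so $D$ is a tree metric.

From now on take $\rho=s$. Then $D(s,t)=\lambda(t)$.

**Step S2: A round-trip distance.** Let $\Gamma_1$ be the digraph defining $\lambda$. Direct the edges of $G^+$ as follows: tree edges point away from $t$, and both halves of each $e\notin T$ point toward $h(e)$. Let $\Gamma_2$ charge zero for traversing an edge in this direction and its full length for traversing it backward. We claim that the distances from $s$ to $t$ in $\Gamma_1$ and $\Gamma_2$ agree.

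In either digraph, this distance is the maximum of $\varphi(t)-\varphi(s)$ over *feasible potentials*, meaning that $\varphi(v)-\varphi(u)$ is at most the length of each arc $(u,v)$. Every node of $C_e$ has a zero-cost path to $h(e)$ in $\Gamma_2$. So every potential feasible for $\Gamma_2$ is feasible for $\Gamma_1$.

Conversely, let $\varphi$ be feasible for $\Gamma_1$. Define $\varphi'(v)$ as the minimum of $\varphi$ along a directed path in $G^+$ from $t$ to $v$. This path is unique unless $v=h(e)$. In that case, the two paths differ only on $C_e$, where $\varphi\ge\varphi(h(e))$, so they give the same minimum.

For a directed edge $(u,v)$ of length $\ell$,
$$\varphi'(v)=\min\{\varphi'(u),\varphi(v)\}\in[\varphi'(u)-\ell,\ \varphi'(u)].$$
Thus $\varphi'$ is feasible for $\Gamma_2$. Also $\varphi'(t)=\varphi(t)$ and $\varphi'(s)\le\varphi(s)$. This proves the claim.

Now let $Q=\prod_{e\in E}[0,\ell_e]$. For $x\in Q$, give edge $e$ cost $x_e$ in its reference direction and $\ell_e-x_e$ in the opposite direction. Write $d_x$ for the resulting directed distance, and put
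$$\psi(x)=d_x(s,t)+d_x(t,s).$$
Let $Q_T$ be the face of $Q$ on which every edge of $T$ has cost zero away from $t$. Given $T$, the traversal costs of the original edges in $\Gamma_2$ define a uniform point $x\in Q_T$. Since $d_x(t,s)=0$, we have $D(s,t)=\psi(x)$.

**Step S3: A uniform point in a convex body.** Let $\pi:\mathbb R^E\to\mathbb R^E/\operatorname{im}B$ be the quotient map, and let $Z=\pi(Q)$. This is a convex body of dimension $\gamma=m-n+1$. If $\gamma=0$, then $D$ is deterministic and the theorem follows from Step S1. Assume $\gamma\ge1$.

Adding $B\varphi$ to $x$ changes the cost of every $u$–$v$ walk by $\varphi(v)-\varphi(u)$. Hence $\psi(x)$ depends only on $\pi(x)$. Since $\psi$ is a minimum of affine functions on $Q$, it defines a nonnegative concave function on $Z$.

The sets $\pi(Q_T)$ cover $Z$. Indeed, given $x\in Q$, let $T$ be a shortest-path tree from $t$, and put $\varphi=d_x(t,\cdot)$. Then $x-B\varphi\in Q_T$.

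Conversely, $\pi(x)\in\pi(Q_T)$ implies that $T$ is a shortest-path tree for $x$. A point belonging to two such sets therefore gives equal costs to two distinct paths with the same endpoints. Each such equality defines a hyperplane in the quotient, because the paths differ by a nonzero circulation. The overlaps thus have volume zero.

For every $T$, the vectors $\pi(\mathbf 1_e)$ with $e\notin T$ form a basis of the lattice $\pi(\mathbb Z^E)$. This holds because each integer vector can be made zero on $T$ by subtracting a unique integer gradient. So $\pi$ is injective on $Q_T$, and the volume of $\pi(Q_T)$ is proportional to $\prod_{e\notin T}\ell_e$. These are the weights with which $T$ is drawn. The point $\pi(x)$ from Step S2 is therefore uniform in $Z$.

**Step S4: Moments.** Berwald's inequality [5] states that a nonnegative concave function $\psi$ of a uniform point in a $\gamma$-dimensional convex body satisfies
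$$\binom{\gamma+p}{p}\,\mathbb E\psi^p\le\big((\gamma+1)\,\mathbb E\psi\big)^p$$
for every integer $p\ge1$. Since $\mathbb E\psi=R(s,t)$,
$$\mathbb ED(s,t)^p\le\frac{p!\,(\gamma+1)^p}{(\gamma+1)(\gamma+2)\cdots(\gamma+p)}\,R(s,t)^p\le p!\,R(s,t)^p.$$
∎
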